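# WORST CASE REGRET UNDER LOG LOSS WITHOUT EMPIRICAL PROCESSES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the theorem of Opper and Haussler which bounds the minimax regret under logarithmic loss by the metric entropy of the target class. One application of exponential weights compares the regret on subclasses of two different diameters. Integrating this inequality over the diameter produces the entropy integral. The proof uses no concentration inequality, no bound on the supremum of a random process, and no formula for the minimax strategy.

## 1. Introduction.

A learner who assigns probabilities to the successive terms of an arbitrary sequence may hope to do nearly as well as the best member of a given family of experts. How nearly depends on the size of the family. For logarithmic loss, Opper and Haussler [1] bounded the minimax regret by a metric entropy, an entropy integral and a quadratic term. Their theorem covers infinite dimensional families as well as parametric ones.

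The simplest earlier proof that we know is due to Cesa-Bianchi and Lugosi [2] (see also Section 9.10 of [3]), who removed the quadratic term and allowed experts with memory. Like [1], they start from Shtarkov's minimax strategy [4], reduce the regret to the expected supremum of a sub-Gaussian process, and apply Dudley's theorem [5]. Later bounds in terms of sequential entropies [6, 7, 8] also pass through random processes.

We will argue directly with strategies, one sequence at a time. The point is to require that a learner who competes with a subfamily predict within its convex hull. Learners for neighbouring subfamilies are then close to each other, and are therefore cheap to combine. This gives a recursion for a single function of one real variable, and the theorem follows by integration.

The idea of using learners at a fine scale as the experts at a coarser one is taken from Cesa-Bianchi, Gaillard, Gentile and Gerchinovitz [9], who developed it for bounded Lipschitz losses, following the chaining algorithms of [10, 11]. What we add is the observation that this idea replaces all of the probability theory in [1, 2], and a form of the argument in which no tree or sequence of nets has to be built.

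## 2. Notation.

Let $\nu$ be a $\sigma$-finite measure on a measurable space $Y$. The experts are probability densities $p_\theta$ with respect to $\nu$, indexed by a nonempty set $\Theta$, with $0<p_\theta(y)<\infty$ for all $y\in Y$. We write $y^t=y_1,\ldots,y_t$ and $p_\theta(y^t)=\prod_{s\le t}p_\theta(y_s)$. Logarithms are natural, and empty products equal $1$.

## 3. The prediction game.

A *strategy* $q$ specifies, for each $t=1,\ldots,n$ and each past $y^{t-1}$, a probability density $q(y|y^{t-1})$ for the next observation, jointly measurable in its arguments. We call these densities its *predictions*, and set $q(y^t)=\prod_{s\le t}q(y_s|y^{s-1})$. Conversely, a density on $Y^n$ gives a strategy by conditioning.

The loss of $q$ on $y^n$ is $-\log q(y^n)$. Its worst case regret against a nonempty set $S\subseteq\Theta$, and the minimax regret of the game, are

$$R(q,S)=\sup_{y^n}\,\sup_{\theta\in S}\,\log\frac{p_\theta(y^n)}{q(y^n)},\qquad R_n=\inf_q R(q,\Theta).$$

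## 4. Upper Bound on the Minimax Regret.

DEFINITION 1. *Diameters of subsets of $\Theta$ are measured in the distance*

$$D_\infty(\theta,\theta')=\sup_y|\log p_\theta(y)-\log p_{\theta'}(y)|.$$

*The metric entropy $\mathcal K(\delta)$ is the logarithm of the least number of sets of diameter at most $\delta$ into which $\Theta$ can be partitioned. It is $\infty$ if there is no such finite partition.*

THEOREM 1. *For all $n\ge1$ and all $\epsilon>0$,*

$$R_n\le\mathcal K(\epsilon)+4\sqrt n\int_0^\epsilon\sqrt{\mathcal K(\delta)}\,d\delta .$$

This contains Theorem 1 of [1], with the value $A=4$ for its universal constant. That theorem has an additional term $8n\epsilon^2$ on the right, and assumes the densities to be uniformly bounded away from zero and infinity.

We may suppose that the right hand side is finite. Since $\mathcal K$ is nonincreasing, $\mathcal K(\delta)$ is then finite for every $\delta>0$. The proof needs one more definition and one lemma.

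DEFINITION 2. *A strategy is* confined *to $S$ if each of its predictions is a finite convex combination of densities $p_\theta$ with $\theta\in S$. The combination may depend on the past. For $\delta>0$ let*

$$r(\delta)=\sup_{S}\ \inf_{q\text{ confined to }S}R(q,S),$$

*where $S$ ranges over the nonempty subsets of $\Theta$ of diameter at most $\delta$.*

The function $r$ is nondecreasing, and

$$0\le r(\delta)\le n\delta. \tag{1}$$

For the lower bound, take $S$ to be a single point. For the upper bound, predict with any fixed expert in $S$.

LEMMA 1. *For all $d>\delta>0$,*

$$r(d)\le r(\delta)+d\sqrt{2n\,\mathcal K(\delta)}.$$

Proof: Let $S$ have diameter at most $d$. Split it into nonempty sets $S_1,\ldots,S_N$ of diameter at most $\delta$, with $\log N\le\mathcal K(\delta)$. Fix $b>r(\delta)$ and choose strategies $q_i$, confined to $S_i$, with $R(q_i,S_i)\le b$. For $\lambda>0$, combine them by exponential weights:

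$$q(y|y^{t-1})=\sum_i w_i\,q_i(y|y^{t-1}),\qquad w_i=\frac{q_i(y^{t-1})^\lambda}{W_{t-1}},\qquad W_t=\sum_i q_i(y^t)^\lambda .$$

The weights sum to one, so $q$ is a strategy confined to $S$.

Fix $y^n$ and $t$, and put $x_i=q_i(y_t|y^{t-1})$. Each $x_i$ is an average of numbers $p_\theta(y_t)$ with $\theta\in S$, and any two such numbers have ratio at most $e^d$. Hence $|\log(x_i/x_j)|\le d$ for all $i,j$, and

$$\begin{aligned}
\frac{W_t}{W_{t-1}}\;q(y_t|y^{t-1})^{-\lambda}
&=\Big(\sum_i w_ix_i^\lambda\Big)\Big(\sum_j w_jx_j\Big)^{-\lambda}\\
&\le\sum_{i,j}w_iw_j\,(x_i/x_j)^\lambda\\
&=\sum_{i,j}w_iw_j\cosh\big(\lambda\log(x_i/x_j)\big)\ \le\ e^{\lambda^2d^2/2}.
\end{aligned}\tag{2}$$

The second line uses the convexity of $x\mapsto x^{-\lambda}$. The third averages the terms $(i,j)$ and $(j,i)$, and then uses $\cosh u\le e^{u^2/2}$.

Multiply (2) over $t=1,\ldots,n$. As $W_0=N$, we find for every $i$

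$$q_i(y^n)^\lambda\le W_n\le N\,e^{n\lambda^2d^2/2}\,q(y^n)^\lambda .$$

Every $\theta\in S$ lies in some $S_i$, and then $p_\theta(y^n)\le e^b q_i(y^n)$. Therefore

$$R(q,S)\le b+\frac{\mathcal K(\delta)}{\lambda}+\frac{n\lambda d^2}{2}.$$

The infimum of the right hand side over $b>r(\delta)$ and $\lambda>0$ is $r(\delta)+d\sqrt{2n\mathcal K(\delta)}$. □

Proof of Theorem 1: Partition $\Theta$ into $M=e^{\mathcal K(\epsilon)}$ sets $\Theta_k$ of diameter at most $\epsilon$. For any strategies $q_1,\ldots,q_M$, the mixture $q(y^n)=\frac1M\sum_k q_k(y^n)$ satisfies $R(q,\Theta)\le\log M+\max_kR(q_k,\Theta_k)$. Thus

$$R_n\le\mathcal K(\epsilon)+r(\epsilon). \tag{3}$$

Since $r$ is monotone and satisfies (1), the function $r(\delta)/\delta$ is measurable and bounded. We have

$$r(\epsilon)\ \le\ \int_\epsilon^{e\epsilon}\frac{r(\delta)}{\delta}\,d\delta\ =\ \int_0^\epsilon\frac{r(e\delta)-r(\delta)}{\delta}\,d\delta\ \le\ e\sqrt{2n}\int_0^\epsilon\sqrt{\mathcal K(\delta)}\,d\delta. \tag{4}$$

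The first step holds because $r$ is nondecreasing and $\int_\epsilon^{e\epsilon}d\delta/\delta=1$. The second is the substitution $\int_0^\epsilon r(e\delta)\,d\delta/\delta=\int_0^{e\epsilon}r(u)\,du/u$. The third is Lemma 1 with $d=e\delta$. Since $e\sqrt2<4$, the theorem follows from (3) and (4). □

## 5. Comparison with Earlier Proofs.

All three proofs begin by paying $\mathcal K(\epsilon)$ to pass to a set of diameter $\epsilon$, as in (3). They differ in how that set is treated.

In [1], Shtarkov's formula and a change of measure bound the regret by an exponential moment of the supremum of a centered process. A martingale argument replaces this moment by a mean, Hoeffding's inequality shows that the process is sub-Gaussian, and Dudley's theorem bounds the mean.

In [2], the exponential moment is avoided by drawing the data from Shtarkov's distribution itself. There remain the centering of the process by conditional Kullback–Leibler divergences, the Hoeffding–Azuma inequality, and Dudley's theorem. The proof of the last in turn requires a maximal inequality, a sequence of nets, a decomposition of each point into links, a passage to the limit, and the comparison of a sum with an integral.

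Here Lemma 1 and the single line (4) take the place of all these steps, including the proofs of the quoted theorems. Their ingredients are classical. The weighting scheme and its analysis through $W_t$ go back to [12, 13] (see Chapter 2 of [3]), and (2) is the familiar symmetrization estimate for an exponential moment, written for a finite sum. The equality in (4) is the substitution used for Frullani's integral. An inequality of the same shape as Lemma 1 is known for suprema of Gaussian processes, where it is derived from concentration of measure (see Chapter 6 of [14]).

## 6. Example: Families with Polynomial Entropy.

Suppose that $\mathcal K(\delta)\le const\ \delta^{-\alpha}$ with $0<\alpha<2$. Theorem 1 with $\epsilon=n^{-1/(2+\alpha)}$ gives the rate found in [1],

$$R_n\le const\ n^{\frac{\alpha}{2+\alpha}}.$$

The example also explains the exponent $\lambda$. An ordinary mixture ($\lambda=1$) of $N$ strategies guarantees an extra loss of at most $\log N$, however close they are. Lemma 1 replaces this by $d\sqrt{2n\log N}$, which is smaller once $\log N>2nd^2$. When $\log N$ is of order $d^{-\alpha}$, the two costs cross at a diameter of order $n^{-1/(2+\alpha)}$. At that scale the learner mixes in the usual way. At finer scales it uses $\lambda>1$, and so weights past performance more heavily than Bayes' rule would.

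## REFERENCES

[1] M. Opper and D. Haussler, *Worst case prediction over sequences under log loss*, in The Mathematics of Information Coding, Extraction and Distribution, Springer (1999).

[2] N. Cesa-Bianchi and G. Lugosi, *Worst-case bounds for the logarithmic loss of predictors*, Machine Learning 43, 247–264 (2001). Preliminary version in COLT 1999.

[3] N. Cesa-Bianchi and G. Lugosi, *Prediction, Learning, and Games*, Cambridge University Press (2006).

[4] Yu. M. Shtarkov, *Universal sequential coding of single messages*, Problems of Information Transmission 23 (1987).

[5] R. M. Dudley, *The sizes of compact subsets of Hilbert space and continuity of Gaussian processes*, J. Functional Analysis 1, 290–330 (1967).

[6] A. Rakhlin and K. Sridharan, *Sequential probability assignment with binary alphabets and large classes of experts*, arXiv:1501.07340 (2015).

[7] B. Bilodeau, D. J. Foster and D. M. Roy, *Tight bounds on minimax regret under logarithmic loss via self-concordance*, ICML (2020), arXiv:2007.01160.

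[8] Z. Jia, Y. Polyanskiy and A. Rakhlin, *On the minimax regret of sequential probability assignment via square-root entropy*, arXiv:2503.17823 (2025).

[9] N. Cesa-Bianchi, P. Gaillard, C. Gentile and S. Gerchinovitz, *Algorithmic chaining and the role of partial feedback in online nonparametric learning*, COLT (2017), arXiv:1702.08211.

[10] N. Cesa-Bianchi and G. Lugosi, *On prediction of individual sequences*, Annals of Statistics 27, 1865–1895 (1999).

[11] P. Gaillard and S. Gerchinovitz, *A chaining algorithm for online nonparametric regression*, COLT (2015), arXiv:1502.07697.

[12] V. G. Vovk, *Aggregating strategies*, COLT (1990).

[13] N. Littlestone and M. K. Warmuth, *The weighted majority algorithm*, Information and Computation 108, 212–261 (1994).

[14] R. van Handel, *Probability in High Dimension*, lecture notes, Princeton University (2016).
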